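# Neural associative memory and the price of fast retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressed Willshaw networks combine a high information capacity with fast retrieval. I determine how well *any* memory can combine the two when the queries are noisy. The memory holds $M=m^{a+o(1)}$ associations between random addresses of length $m$ and contents of fixed size. The addresses have unbounded sublinear mean activity $k=m^{1-\gamma+o(1)}$, and a query contains on average $\lambda k$ correct and $\kappa k$ false units. Suppose that a retrieval exchanges at most $m^{\tau+o(1)}$ bits with the memory and returns a nonvanishing amount of information. Then the retrieved information per stored bit is asymptotically at most
$$\max\{\lambda^i\eta^j:\ i,j\in\mathbb N_0,\ \gamma(i+j)+\tau j\ge a\},\qquad \eta=\lambda^2/(\lambda+\kappa)<1 .$$
For $\tau\le1-\gamma$ and all but a discrete set of $a$, Hebbian networks with binary synapses approach this bound as the contents become sparse. In particular, for $\gamma>0$ and nonintegral $a/\gamma$, networks of Willshaw type and order $\lceil a/\gamma\rceil$ are optimal among all data structures that make $m^{o(1)}$ memory accesses. They need a constant number of accesses, whereas any higher capacity requires a power of $m$.

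**Key words.** associative memory, Willshaw model, information capacity, fault tolerance, cell-probe complexity, hypercontractivity

**AMS subject classifications.** 92B20, 68P05, 68Q17, 60G09

## 1. Introduction

An *associative memory* learns pairs $u^\mu\mapsto v^\mu$, $\mu=1,\dots,M$, and has to return the content $v^\mu$ when it is given a damaged copy of the address $u^\mu$. Minsky and Papert [17] asked how much storage and how many memory accesses such tasks require. For undamaged addresses the two resources hardly conflict, since almost one content bit per stored bit can be retrieved in constant time [5].

The Willshaw model [25, 20] is the classical neural solution for sparse patterns and damaged addresses. If its synaptic matrix is compressed, it can approach an *information capacity* of $C^I=\lambda$ retrieved bits per stored bit, where $\lambda$ is the fraction of the address present in the query [15]. Knoblauch [13] showed that the underlying binomial analysis remains valid for almost any sublinear pattern activity. His aim was to confirm a wide range in which both storage and retrieval are efficient. Networks with higher-order interactions store still more patterns [16].

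These results concern particular networks. They leave open whether a different memory could be smaller at the same speed, or faster at the same size. The general lower bounds known to me do not settle this. Those for error-tolerant Bloom filters [8] concern space alone. Those for near neighbor search on random data [21, 3] allow enough space to hold the addresses, and give at most logarithmic bounds on the number of accesses.

Here I determine the tradeoff for contents of fixed size. The upper bound on capacity applies to every learning rule and every adaptive retrieval algorithm. Section 2 states the result, and section 3 constructs networks that attain it. Section 4 expands an arbitrary retrieval function into polynomials and shows that limited communication keeps the low-order terms from adapting to the stored patterns. Section 5 derives the upper bound from this.

## 2. Associative memories with limited retrieval traffic

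**2.1. Patterns and queries.** The addresses $u^\mu\in\{0,1\}^m$ have independent components, each active with probability $p=k/m$. This is the case of random pattern activity in [13]. The contents $v^\mu$ are uniform among the binary vectors of length $n$ with $l$ one-entries. All patterns are independent. We keep $n,l$ fixed and let $m\to\infty$ with
$$k\to\infty,\qquad p\to0,\qquad p=m^{-\gamma+o(1)},\qquad M=m^{a+o(1)},\tag{2.1}$$
where $0\le\gamma\le1$ and $a>0$. Thus $k=\log m$ has $\gamma=1$, and $k=m/\log^2m$ has $\gamma=0$.

A *query* $\tilde u$ arises from an address $u$ by keeping each one with probability $\lambda\in(0,1]$ and activating each zero with probability $\kappa p/(1-p)$, independently. Both $\lambda$ and $\kappa\ge0$ are fixed. A query component is active with probability $q=(\lambda+\kappa)p$, and
$$E[\tilde u_\nu-q\mid u]=\lambda_m(u_\nu-p),\qquad\lambda_m\to\lambda .\tag{2.2}$$
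The squared correlation between $u_\nu$ and $\tilde u_\nu$ tends to
$$\eta:=\frac{\lambda^2}{\lambda+\kappa}\le\lambda .$$
We assume $\eta<1$, which excludes only noiseless queries.

**2.2. Memories, traffic, and information capacity.**

DEFINITION 2.1. *A memory with $b$ bits per association and traffic $c$ consists of*

1. *an arbitrary map from the $M$ associations to a state $w$ in a set of size at most $2^{bM}$, and*
2. *a deterministic communication protocol between one party holding $w$ and another holding the query. They exchange at most $c$ bits, and then the second party outputs $\hat v\in\{0,1\}^n$.*

*Let $T$ be the mutual information, in bits, between $v^\mu$ and $\hat v$ when the query arises from $u^\mu$ and $\mu$ is uniform. The information capacity of the memory is $C^I=T/b$.*

Computation, and wiring that is independent of the patterns, are free. Randomization cannot increase $T$, because mutual information is convex in the channel.

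A data structure with bounded $b$ that reads $t$ cells of $m^{o(1)}$ bits, adaptively or not, has traffic $t\,m^{o(1)}$. We call these accesses *probes*. At the other extreme, the entire query can be sent with $O(k\log m)$ bits, except with probability $o(1)$. Traffic $m^{1-\gamma+o(1)}$ is therefore no restriction at all.

As in [13], retrieval has *quality* $\epsilon$ if the expected Hamming distance between $v^\mu$ and $\hat v$ is at most $\epsilon l$.

**2.3. The capacity formula.** For $\tau\ge0$ let
$$C^*:=\max\{\lambda^i\eta^j:\ i,j\in\mathbb N_0,\ \gamma(i+j)+\tau j\ge a\},\tag{2.3}$$
with $C^*=0$ if there is no such pair.

THEOREM 2.2. *Assume the setting of section 2.1.*

*(a) Every sequence of memories with bounded $b$ and traffic at most $m^{\tau+o(1)}$ satisfies*
$$T\le C^*b+o(1).$$
*Hence $\limsup C^I\le C^*$ for all memories with this traffic and with $T$ bounded away from zero.*

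*(b) Let $\tau\le1-\gamma$ and $C^*>0$, and let $a$ not be of the form $\gamma(i+j)+\tau j$ with $i,j\in\mathbb N_0$. For every $\epsilon>0$, all $n,l$ with $l/n$ small enough, and all large $m$, there is a Hebbian network with compressed binary synapses that has traffic $O(m^\tau+\log m)$, quality $\epsilon$, and $C^I\ge C^*-\epsilon$. If the maximum in eq. 2.3 is attained with $j\le1$, it retrieves with $O(m^\tau)$ probes into cells of $O(\log m)$ bits.*

Part (b) is proved in section 3, and part (a) in sections 4 and 5.

The formula describes two ways to use a query. Detecting a single active unit multiplies the feasible load by $m/k$ and the capacity by $\lambda$. Summing over $c$ active units multiplies the load by $cm/k$ and the capacity by $\eta$. The theorem says that no memory does better than the best combination of the two.

**2.4. The regimes of fast and slow retrieval.**

COROLLARY 2.3. *Let $\gamma>0$, let $a/\gamma$ not be an integer, and put $D=\lceil a/\gamma\rceil$. As $l/n$ becomes small, the Willshaw networks of order $D$ in section 3.2 approach $C^I=\lambda^D$ with $O(1)$ probes, for every $\kappa$. If $(\gamma+\tau)(D-1)<a$, then every data structure with at most $m^\tau$ probes and with $T$ bounded away from zero has $\limsup C^I\le\lambda^D$.*

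*Proof.* Under the stated inequality, which holds for $\tau=0$, every pair in eq. 2.3 has $i+j\ge D$. Since $\eta\le\lambda$, the pair $(D,0)$ is optimal. ∎

For example, take $k=\sqrt m$, $M=m^{0.9}$, $\lambda=1/2$, and $\kappa=0$. Constantly many probes suffice for a capacity near $1/4$. Exceeding $1/4$ by any fixed amount requires $m^{0.4-o(1)}$ probes. With any larger exponent a one-layer network approaches $1/2$, which is the optimum even without a limit on time.

With add noise the best network may need both mechanisms. For $k=\sqrt m$, $M=m^{1.2}$, $\lambda=1/2$, $\kappa=1/4$, and unrestricted traffic, the pairs $(3,0)$ and $(0,2)$ give $1/8$ and $1/9$, whereas $(1,1)$ gives $C^*=1/6$.

For nearly linear activity, $\gamma=0$, we have $C^*=\eta^{\lceil a/\tau\rceil}$ if $\tau>0$ and $C^*=0$ if $\tau=0$. Here every positive capacity requires polynomially many probes.

## 3. Hebbian networks attaining the capacity

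We prove Theorem 2.2(b). Choose a maximizing pair $(i,j)$ with the smallest $j$. By assumption $\gamma(i+j)+\tau j>a$. If $j=0$, this gives $Mp^i\to0$. If $j\ge1$, the pair $(i+j,0)$ cannot be feasible, so $\gamma(i+j)<a$. In that case $\tau>0$ and $Mp^{i+1}\to\infty$.

Each content neuron has its own synapses. With probability $1-o(1)$ it learns $(1+o(1))M_1$ addresses, where $M_1=Ml/n$. It is a *hi-unit* if the query arises from one of these. Otherwise it is a *lo-unit*, and the query is independent of them. We wire the network at random and fix a small $\epsilon>0$. We write $\mathrm{ld}$ for $\log_2$ and $H$ for the binary entropy.

**3.1. Gates.** For a large integer $r$, give the neuron $\lceil rp^{-i}\rceil$ *gates*. These are independent uniform $i$-subsets of the first half of the address units. A pattern *opens* a gate if it contains it. Given the patterns, the number of gates opened by the query is binomial, and its mean tends in probability to $(\lambda+\kappa)^ir$. For the gates opened by both the query and its address, the limit is $\lambda^ir$.

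Behind each gate is a test. For every small fixed $\theta>0$ we will construct tests with the following properties.

- (P1) The tests at open gates are asymptotically independent. For a hi-unit, a gate opened by both query and address passes with probability at least $1-\epsilon-o(1)$. For a lo-unit, an open gate passes with probability at most $\theta+o(1)$.
- (P2) Together the tests occupy at most $(1+\epsilon)\,rM_1\eta^{-j}\,\mathrm{ld}(1/\theta)$ bits.

The neuron fires if at least $\Theta=\lceil(1-2\epsilon)\lambda^ir\rceil$ open gates pass. To bound the traffic, it stays silent if more than $(\lambda+\kappa)^ir/\epsilon$ gates are open. For large $r$ and $m$, the inequalities of Chebyshev and Markov and a union bound give the miss and add error probabilities
$$p_{10}\le3\epsilon,\qquad p_{01}\le\big((\lambda+\kappa)^ir\theta\big)^\Theta+o(1).\tag{3.1}$$
Synaptic vectors are compressed as in A.4 and kept in slots of fixed size. A test whose slot overflows is switched off. This will have probability $o(1)$.

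**3.2. Willshaw learning ($j=0$).** Connect each gate to a uniformly chosen one of $\lceil rM_1/\theta\rceil$ binary synapses. A synapse is potentiated if a learned address opens one of its gates. A gate passes if its synapse is potentiated. This is the Willshaw rule applied to pooled conjunctions of order $i$.

Given the gates, the total number of openings during learning is a sum of independent terms with mean $r+o(1)$. Their second moments are bounded on average over the gates. Hence the fraction of potentiated synapses is at most $\theta+o(1)$ with probability $1-o(1)$. Now (P2) follows from $H(\theta)\le\theta\,\mathrm{ld}(e/\theta)$.

A gate opened by a learned address always passes. For a lo-unit, $Mp^i\to0$ implies that, with probability $1-o(1)$, no gate opened by the query was opened during learning. The synapses of these gates are then independent uniform choices. This proves (P1). Retrieval takes $O(1)$ probes.

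**3.3. Clipped Hebbian learning ($j\ge1$).** Here each gate has its own branch of clipped Hebbian synapses with a high threshold, as in [23, 14]. With probability $1-o(1)$ a given gate is opened by $(1+o(1))M'$ learned addresses, where $M'=M_1p^i$.

The branch has $n'=\lceil\alpha M'\rceil$ synapses. Synapse $e$ receives a random feature $\phi_e$ of the second half of the pattern, and all features are chosen independently. Let $\varphi$ be the standard normal density and $p_1=\int_t^\infty\varphi$. The weights and the branch potential are
$$A_e=1\Big[\sum_\mu\phi_e(u^\mu)>t\sqrt{M'}\Big],\qquad X=\frac1{\sqrt{n'p_1}}\sum_eA_e\phi_e(\tilde u),$$
where $\mu$ runs over the learned addresses that open the gate.

Let $E'$ denote expectation over one feature, given the patterns and the gate. We need the following limits in probability:
$$E'A\to p_1,\quad E'A\phi(\tilde u)^2\to p_1,\quad\frac{E'|\phi(\tilde u)|^3}{\sqrt{M'}}\to0,\quad\sqrt{M'}\,E'A\phi(\tilde u)\to\sigma\varphi(t).\tag{3.2}$$
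Here $\sigma=\eta^{j/2}$ if the branch has learned the address of the query, and $\sigma=0$ for a lo-unit. In the definitions below, the components of addresses and queries are standardized to mean 0 and variance 1.

*The case $j=1$.* Let $\phi$ be a uniformly chosen component of the second half. The quantities in eq. 3.2 are then averages over about $m/2$ independent units. Since $M'p\to\infty$, the central limit theorem gives the first two limits in expectation, and the variances are $O(1/k)$. The third quantity has expectation $O((M'p)^{-1/2})$.

By the local limit theorem, one address decides the value of $A$ with probability $(1+o(1))\varphi(t)/\sqrt{M'p}$. This gives the last limit in expectation. Its variance is $O(M'/m)$, which vanishes because $a<\gamma i+1$.

To evaluate $X$ we read the stored count $\sum_eA_e$ and the synapses of the active query units. Their expected number is $O(M'p)=m^{\tau-\Omega(1)}$, so we may stop after $m^\tau/\log m$ probes.

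*The case $j\ge2$.* Choose $0<\tau'<\tau$ with $\gamma(i+j)+\tau'j>a$. Take $j$ disjoint parts of the second half, each of size $m'=\lfloor m^{\gamma+\tau'}\rfloor$. Let $\Phi(u)$ be $(m')^{-j/2}$ times the tensor product of these parts of $u$. Put $\phi(u)=\langle\Gamma,\Phi(u)\rangle$ with a standard Gaussian tensor $\Gamma$.

Since $m'p\to\infty$, we have $|\Phi|^2\to1$ and $\langle\Phi(u),\Phi(\tilde u)\rangle\to\eta^{j/2}$ in $L^2$. For independent patterns the inner product has mean 0 and variance $(m')^{-j}=o(1/M')$, and inner products of different such pairs are uncorrelated. Given the patterns, $\sum_\mu\phi(u^\mu)$ and $\phi(\tilde u)$ are therefore jointly Gaussian with variances $(1+o(1))M'$ and $1+o(1)$ and covariance $\sigma+o(1)$, in probability. This implies eq. 3.2. Sending the $j$ parts of the query takes $o(m^\tau)$ bits, except with probability $o(1)$, in which case the neuron stays silent.

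In both cases Lyapunov's theorem shows that the conditional law of $X$ tends in probability to a normal law of variance 1. Its mean is $0$ for a lo-unit and $\Delta=\varphi(t)\sqrt{\alpha\eta^j/p_1}$ for a learned address. Let the gate pass if $X>\Delta-\epsilon^{-1/2}$, and choose $\alpha$ so that the limiting pass probability of a lo-unit is $\theta$. Different branches are conditionally independent, so (P1) holds.

A branch occupies $(1+o(1))\alpha M'H(p_1)$ bits. We have $H(p_1)\ln2\sim\varphi(t)^2/(2p_1)$ as $t\to\infty$, and $\Delta^2\sim2\ln(1/\theta)$ as $\theta\to0$. Hence (P2) holds for large $t$ and small $\theta$.

**3.4. Retrieval errors and capacity.** Choose $\theta$ so that the bound on $p_{01}$ in eq. 3.1 is $\epsilon l/n+o(1)$. Then $\mathrm{ld}(1/\theta)\sim\Theta^{-1}\mathrm{ld}(n/l)$ as $l/n\to0$. Summing (P2) over the $n$ neurons gives
$$b\le(1+O(\epsilon))\,\frac{l\,\mathrm{ld}(n/l)}{\lambda^i\eta^j}.$$
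The expected Hamming distance is at most $5\epsilon l$, and we fix a wiring for which this holds. For small $l/n$,
$$T\ge\mathrm{ld}\binom nl-nH(5\epsilon l/n)\ge(1-O(\epsilon))\,l\,\mathrm{ld}(n/l).$$
Rescaling $\epsilon$ proves Theorem 2.2(b). ∎

## 4. Polynomial expansions of retrieval functions

A *retrieval family* is a finite set of functions $h_w(\tilde u)=g(\Pi(w,\tilde u))$. Here $\Pi$ is the transcript of a protocol with at most $c=m^{\tau+o(1)}$ bits, and $|g|\le\beta$ for a constant $\beta$.

We write $Kh(u)=E[h(\tilde u)\mid u]$, and $[\,\cdot\,]$ for clipping to $[-\beta,\beta]$. With $x_Z=\prod_{\nu\in Z}x_\nu$, every function of the query has an orthogonal expansion $h=\sum_Z\hat h_Z(\tilde u-q)_Z$.

**4.1. Separating strong from weak inputs.** We first give each unit two variables. The variable $x_\nu$ accounts for the rare cases in which the unit has a large effect, and $y_\nu$ for its many small effects. Related decompositions appear in [10, 12].

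LEMMA 4.1. *Let $0<\delta<1$ and $(1-\delta)^d\le\delta$. Every sequence of functions $h$ bounded by $\beta$ has a subsequence along which there are polynomials*
$$Q(x,y)=\sum Q_{A,B}\,x_Ay_B,\qquad|Q_{A,B}|\le|\hat h_{A\cup B}|,$$
*summed over disjoint $A,B$ with $|A|+|B|\le d$, with the following properties.*

*(i) For $P=Q(\tilde u-q,\tilde u-q)$, each of $E|Kh-KP|$, $E|P-[P]|$, and $Ee^{[P]}-Ee^h$ is at most $C_0\delta$, where $C_0$ depends only on $\beta,\lambda,\kappa$.*

*(ii) $\sum_Ap^{|A|}\big(\sum_BQ_{A,B}^2\,p^{|B|}\big)^{1/2}=O(1)$.*

*(iii) $\sum_{A\supseteq A_0,\,B\supseteq B_0}Q_{A,B}^2\,p^{|A\setminus A_0|+|B\setminus B_0|}\to0$ uniformly in $A_0$ and $B_0\ne\emptyset$.*

*(iv) Let $S=S'\sqcup S''$ be an index set of size at most $d$. There are uniformly bounded functions $\chi_U$ such that, for injective $\pi:S\to\{1,\dots,m\}$,*
$$Q_{\pi S',\pi S''}=\hat h_{\pi S}\sum_{S'\subseteq U\subseteq S}\chi_U(\pi|_U),\qquad p^{|U|}\sum_{\pi|_U}|\chi_U(\pi|_U)|=o(\ln m).$$

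*Proof.* Let $h'$ have the coefficients $(1-\delta)^{|Z|}\hat h_Z$. It is the average of $h$ after each query component has been resampled with probability $\delta$. Hence $|h'|\le\beta$ and $Ee^{h'}\le Ee^h$. The operator $K$ multiplies the norm of the part of degree $t$ by $(\eta+o(1))^{t/2}$, so $\|Kh-Kh'\|_2=O(\delta)$. Deleting the terms of degree above $d$ changes $h'$ by at most $\beta\delta$ in $L^2$.

For $|A|\le d$ put
$$J(A)=\sum_{Z\supseteq A,\ |Z|\le d}\hat h_Z^2\,p^{|Z\setminus A|}.$$
Up to a constant, this is at most the mean square of the mixed difference of $h$ in the components $A$. Thus $J(A)=O(1)$. Since $\sum_{A\supseteq A_0}J(A)p^{|A\setminus A_0|}\le2^dJ(A_0)$, we obtain, uniformly in $A_0$ and $t>0$,
$$\sum_{A\supseteq A_0,\ J(A)\ge t}p^{|A\setminus A_0|}=O(1/t).\tag{4.1}$$

For all $\emptyset\ne A\subseteq Z$ with $|Z|\le d$, place the mass $\hat h_Z^2(q(1-q))^{|Z|}$ at the point $J(A)$. These measures have bounded mass and support, so a subsequence converges weakly. Choose $\vartheta>0$ such that the limit gives $(0,\vartheta]$ mass less than $\delta^2$. If $\vartheta_m\to0$ slowly enough, then $[\vartheta_m,\vartheta]$ has mass at most $\delta^2$ for large $m$. We may take $\vartheta_m\ge1/\ln\ln m$.

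Call a nonempty set $A$ *heavy* if $J(A)>\vartheta$, *light* if $J(A)<\vartheta_m$, and *medium* otherwise. The empty set counts as heavy. Delete every term $Z$ that has a medium subset, at a cost of at most $\delta$ in $L^2$. Divide each remaining coefficient of $h'$ equally among the pairs $(A,Z\setminus A)$ in which $A$ is a maximal heavy subset of $Z$. This defines $Q$.

We have $\|P-h'\|_2\le(\beta+1)\delta$, which gives (i). Property (ii) follows from eq. 4.1 and the Cauchy–Schwarz inequality. If $Q_{A,B}\ne0$ and $\emptyset\ne B_0\subseteq B$, then $A\cup B_0$ is light. The sum over $B$ in (iii) is therefore at most $\vartheta_m$, and eq. 4.1 bounds the sum over the heavy sets $A$.

For (iv), the factor multiplying $\hat h_{\pi S}$ depends only on the labels of the sets $\pi U'$, $U'\subseteq S$, and it vanishes unless $\pi S'$ is heavy. Expand it in products of label indicators, and substitute $1_{\rm light}=1-1_{\rm heavy}-1_{\rm medium}$. Each resulting product requires certain sets $\pi U'$, including $\pi S'$, to be heavy or medium. Assign the product to $\chi_U$, where $U$ is the union of these $U'$. At most $d$ of them cover $U$. Summing over one after another with eq. 4.1 gives $O(\vartheta_m^{-d})=o(\ln m)$. ∎

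**4.2. An invariance principle.** We now allow $x_\nu$ and $y_\nu$ to be vectors of fixed dimension. A polynomial $R$ is *subordinate* to $Q$ if it is obtained by replacing each term $Q_{A,B}x_Ay_B$ by $O(1)$ monomials with coefficients $O(|Q_{A,B}|)$. Each such monomial contains one component of $x_\nu$ for every $\nu\in A$ and one component of $y_\nu$ for every $\nu\in B$.

The pairs $(x_\nu,y_\nu)$ are independent for different $\nu$. Their common law is *admissible* if it is centered and uniformly bounded, with $E|x_\nu|+E|y_\nu|=O(p)$. Within a pair any dependence is allowed. Write $\mathbf e(t)=\exp(\sqrt{-1}\,t)$.

LEMMA 4.2. *Suppose that the $x$-marginals of two admissible laws can be coupled with $E|x_\nu-x'_\nu|=o(p)$, and that their $y$-covariances differ by $o(p)$. If $R$ is subordinate to $Q$, then the two values of $E\,\mathbf e(R)$ differ by $o(1)$.*

*Proof.* We exchange the laws one unit at a time, as in [18]. At unit $\nu$ write $R=R_\nu+\langle x_\nu,D_\nu\rangle+\langle y_\nu,F_\nu\rangle$, where $R_\nu,D_\nu,F_\nu$ depend only on the other units. For any mixture of the two laws on those units,
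$$\sum_\nu pE|D_\nu|=O(1),\qquad\sum_\nu pE|F_\nu|^2=O(1),\qquad\sum_\nu pE|F_\nu|^4=o(1).\tag{4.2}$$

The first bound follows from (ii). Indeed, an $x$-monomial on $A\setminus\{\nu\}$ has mean absolute value $O(p^{|A|-1})$ and is independent of the $y$-polynomial that multiplies it.

For the other two bounds let $\tilde F_\nu=\sum_{Z\not\ni\nu}a_Z(u-p)_Z$, where $a_Z\ge0$ and $a_Z^2$ is the sum of $Q_{A,B}^2$ over $A\cup B=Z\cup\{\nu\}$ with $\nu\in B$. A product of two, three, or four variables of one unit has expectation $O(p)$, whereas $E(u_1-p)^t\ge p/2$ for $t=2,3,4$ and small $p$. Expanding the powers therefore gives $E|F_\nu|^t=O(E\tilde F_\nu^t)$ for $t=2,4$. Parseval's identity for $h$ gives $\sum_\nu pE\tilde F_\nu^2=O(1)$. By (iii) and A.2, $E\tilde F_\nu^4=o(1)E\tilde F_\nu^2$ uniformly in $\nu$. This proves eq. 4.2.

Now apply the identity
$$\mathbf e(s+t)=\mathbf e(s)+\mathbf e(t)-1+(\mathbf e(s)-1)(\mathbf e(t)-1)$$
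with $s=\langle x_\nu,D_\nu\rangle$ and $t=\langle y_\nu,F_\nu\rangle$. Use the coupling for $\mathbf e(s)$, a second-order expansion for $\mathbf e(t)$, and the bound $2|s|^{3/4}|t|$ for the product. The exchange at $\nu$ changes $E\,\mathbf e(R)$ by at most
$$o(p)\,E\big(|D_\nu|+|F_\nu|^2\big)+O(p)\,E\big(|F_\nu|^3+|D_\nu|^{3/4}|F_\nu|\big).$$
By eq. 4.2 and Hölder's inequality, the sum over $\nu$ vanishes. ∎

**4.3. The effect of limited traffic.** The next lemma extends, up to logarithms, the estimate behind the Gap-Hamming lower bound [4, 9]. The idea of adding messages that keep the conditional covariances small is due to Girish, Sinha, Tal, and Wu [7].

LEMMA 4.3. *Two parties have independent inputs, which determine centered vectors $X_1,X_2$ in the same Euclidean space. Suppose that $\|\langle X_\iota,e\rangle\|_r\le r^{j_\iota/2}$ for all unit vectors $e$ and all $r\ge2$, with fixed integers $j_1,j_2\ge1$. If $\Pi$ is the transcript of a protocol with at most $c$ bits, $c\ge2$, then*
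$$E\big|E[\langle X_1,X_2\rangle\mid\Pi]\big|=O\big(c^{-1/2}(c\ln^3c)^{(j_1+j_2)/2}\big),$$
*uniformly in the dimension.*

*Proof.* We may assume that $c$ is large. Put $r=c\ln^3c$ and $\Lambda_\iota=r^{j_\iota}/c$. Given a prefix of any transcript, the inputs remain independent. Let $\hat X_\iota$ and $\Sigma_\iota$ be the conditional mean and covariance of $X_\iota$.

We extend the protocol. After each original bit, its sender $\iota$ makes *announcements* for as long as $\Sigma_\iota$ has an eigenvalue above $\Lambda_\iota$. An announcement is the integer in $[-8r^{j_\iota},8r^{j_\iota}]$ nearest to $\langle X_\iota,e\rangle$, where $e$ is a corresponding unit eigenvector. We declare *failure* once the number of announcements reaches $c\ln^{3/2}c$, or once the prefix is *rare*, meaning that it has probability below $e^{-r}$. After failure the original protocol is completed without announcements.

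There are at most $e^{r/2}$ prefixes, so a rare one occurs with probability at most $e^{-r/2}$. By Jensen's inequality, the probability of any prefix times its value of $|\hat X_\iota|^r$ is at most $r^{j_\iota r/2}$. Consequently, given a prefix that is not rare, at any later stopping time
$$\big\|\,|\hat X_\iota|\,\big\|_r\le e^2r^{j_\iota/2}.\tag{4.3}$$

At such a prefix the conditional fourth moment of $\langle X_\iota,e\rangle$ is at most $e^4r^{2j_\iota}$. An announcement thus has mean square rounding error at most 2, and it increases the expectation of $|\hat X_\iota|^2$ by at least $\Lambda_\iota-2\ge\Lambda_\iota/2$. By eq. 4.3, the expected number of further announcements is at most $4e^4c$. Applying Markov's inequality repeatedly, we find that failure has probability at most $e^{-r/2}+2^{-\Omega(\ln^{3/2}c)}\le1/c$.

Stop at failure or at the end of the protocol. Until then, whenever party 1 speaks, $\Sigma_2$ stays unchanged and has norm at most $\Lambda_2$. If $\xi$ is the increment of $\hat X_1$, this step lowers the expectation of $\operatorname{tr}\Sigma_1\Sigma_2$ by $E\langle\xi,\Sigma_2\xi\rangle\le\Lambda_2E|\xi|^2$. The same holds with the parties exchanged.

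Initially $\operatorname{tr}\Sigma_1\Sigma_2=E\langle X_1,X_2\rangle^2$. At the stopping time, conditional independence gives
$$E\langle X_1,X_2\rangle^2\ge E\operatorname{tr}\Sigma_1\Sigma_2+E\langle\hat X_1,\hat X_2\rangle^2.$$
By orthogonality of martingale increments and eq. 4.3,
$$E\langle\hat X_1,\hat X_2\rangle^2\le\Lambda_2E|\hat X_1|^2+\Lambda_1E|\hat X_2|^2=O(r^{j_1+j_2}/c).$$
This bounds the contribution of the runs without failure. On failure, bound the final inner product by $|\hat X_1||\hat X_2|$. Eq. 4.3 and the Cauchy–Schwarz inequality give a contribution $O((r^{j_1+j_2}/c)^{1/2})$. The claim follows because the extended transcript determines $\Pi$. ∎

The *width* of a set $\mathcal K$ in Euclidean space is $E\sup_{x\in\mathcal K}\langle\Gamma,x\rangle$, with $\Gamma$ standard Gaussian. Let $\tilde u'$ be a random modification of the query whose law does not depend on $w$, and put $f_w(\tilde u)=E[h_w(\tilde u')\mid\tilde u]$. Then for fixed $j\ge0$,
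$$\operatorname{width}\Big\{\big(p^{j/2}(\hat f_w)_B\big)_{|B|=j}:\ w\Big\}\le(c/p)^{j/2}m^{o(1)}.\tag{4.4}$$
For $j=0$ this is trivial. For $j\ge1$ let $\Phi$ be the vector of normalized monomials of degree $j$ in $\tilde u-q$. One party holds $\Gamma$ and uses the maximizing state $w$. The other holds $(\tilde u,\tilde u')$ and uses the query $\tilde u'$. Up to a constant factor, the width is $E[g(\Pi)\langle\Gamma,\Phi\rangle]$. By A.1, Lemma 4.3 applies to $X_1=\Gamma$ and $X_2=q^{j/2}\Phi$ with $j_1=1$ and $j_2=j$. This gives eq. 4.4.

**4.4. Blocks and low-order terms.** Take infinitely many indices, called *blocks*, of each of two kinds. The first kind will feed the argument $x$ of $Q$, and the second kind the argument $y$. For a set $S$ of blocks, $S'$ and $S''$ denote its members of the first and second kind. Call $S$ *low* if
$$\gamma|S|+\tau|S''|<a.$$
Fix an integer $N$ and three disjoint sets of blocks. The set $I_1$ has $N$ blocks of the first kind, $I_2$ has $N$ of the second kind, and $I_3$ has $N^2$ of the first kind. Blocks outside $I_1\cup I_2$ are *external*.

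Each block $t$ carries a vector $z_t\in\mathbb R^m$. We use two joint laws.

- In the *independent model*, all $z_{t,\nu}$ are independent centered Bernoulli variables with parameter $p/N$.
- In the *coupled model*, the external blocks are as before. Each unit $\nu$ gets an independent uniform color in $\{1,\dots,N\}$, and both $I_1$ and $I_2$ are numbered by the colors. For these blocks, $z_{t,\nu}=u_\nu1[\nu\text{ has color }t]-p/N$.

In the coupled model $\sum_{I_1}z_t=\sum_{I_2}z_t=u-p$. We write $\omega$ for the colors together with the external vectors. For finite $S$ define
$$V_S=\sum_{\pi}Q_{\pi S',\pi S''}\prod_{t\in S}z_{t,\pi(t)},\tag{4.5}$$
summed over injections $\pi:S\to\{1,\dots,m\}$. This vanishes for $|S|>d$.

LEMMA 4.4. *Let $|S|\le d$, and let $S_0=S\cap(I_1\cup I_2)$ be low. There is a set $\mathcal R_S$ of polynomials in $(z_t)_{t\in S_0}$, depending only on $S$, the retrieval family, and the external vectors, such that $\ln|\mathcal R_S|\le Mm^{-\Omega(1)}$ uniformly. For any sequence $h$ from the retrieval families, with $Q$ as in Lemma 4.1, one can choose $R\in\mathcal R_S$ as a function of the external vectors so that $V_S-R\to0$ in probability in the coupled model.*

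*Proof.* Give the polynomials $\sum_\pi r_\pi\prod_{t\in S_0}z_{t,\pi(t)}$, with injective $\pi$, the Euclidean norm $(p^{|S_0|}\sum r_\pi^2)^{1/2}$. Up to a constant it dominates their $L^2$ norm. Put $\theta=1/\ln m$.

Consider $S'\subseteq U\subseteq S$ and an injection $\pi$ of $U$ with image $A$. Put
$$S_1=S_0\setminus U,\qquad F=S\setminus(S_0\cup U),\qquad j=|S_1|,\qquad i=|S_0|-j.$$
Note that $j\le|S_0''|$. Let $h_A(\xi)=\sum_{Z\cap A=\emptyset}\hat h_{A\cup Z}\,\xi_Z$. If $q+\xi\in[0,1]^m$, this is a signed sum of $2^{|A|}$ expectations of $h$. In each of them the components in $A$ are prescribed, and the others are independent with means $q+\xi_\nu$. For large $m$ this applies to every term of
$$f(\tilde u)=2^j\theta^{-|F|}\sum_{F_1\subseteq F}(-1)^{|F\setminus F_1|}\,h_A\Big(\tfrac12(\tilde u-q)+\theta\sum_{t\in F_1}z_t\Big).$$
Define the *atom*
$$R_{U,\pi,h}=p^{-i}\prod_{t\in U\cap S_0}z_{t,\pi(t)}\ \sum_{\pi_1}\hat f_{\pi_1S_1}\prod_{t\in S_1}z_{t,\pi_1(t)},$$
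where $\pi_1$ runs over the injections of $S_1$ into the complement of $A$.

Since $|f|=O(\theta^{-d})$, every atom has norm at most $p^{-i/2}m^{o(1)}$. For fixed $U,\pi$, eq. 4.4 shows that the atoms obtained as $h$ ranges over the family have width at most $p^{-i/2}(c/p)^{j/2}m^{o(1)}$. There are only $m^{O(1)}$ pairs $U,\pi$. Let $\mathcal K$ be $\ln m$ times the symmetric convex hull of all atoms. By A.3, and because $S_0$ is low,
$$\operatorname{width}(\mathcal K)^2\le p^{-|S_0|}c^{|S_0''|}m^{o(1)}\le Mm^{-\Omega(1)}.$$
Sudakov's inequality gives a $\theta$-net $\mathcal R_S$ of $\mathcal K$ of the required size.

It remains to approximate $V_S$ by a member of $\mathcal K$. Take
$$\tilde V=\sum_{U,\pi}\Big(\chi_U(\pi)\,p^{|U\cap S_0|}\prod_{t\in U\setminus S_0}z_{t,\pi(t)}\Big)R_{U,\pi,h}.$$
By (iv) and $E|z_{t,\nu}|\le2p$, the absolute sum of the bracketed weights has expectation $o(\ln m)$. Hence $\tilde V\in\mathcal K$ with probability $1-o(1)$.

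The alternating sum in $f$ keeps exactly the monomials that contain every block of $F$. By (iv), the monomials of $\tilde V$ that contain each block once add up to $V_S$. Every other monomial is supported on a set $Z$ of $|S|+e$ units with $e\ge1$, and has coefficient $O(\theta^e|\hat h_Z|)$. There are at most $d^{|Z|}$ monomials for each $Z$, and those with different $Z$ are orthogonal. Since $p=O(q)$, Parseval's identity gives $\|\tilde V-V_S\|_2=O(\theta)$. Let $R$ be the net point nearest to $\tilde V$. ∎

## 5. The upper bound for arbitrary memories

**5.1. An inequality for exchangeable arrays.** Let $I=I_1\cup I_2\cup I_3$. The following lemma combines the conditional independence structure of exchangeable arrays [2, 11] with Finner's form of Hölder's inequality [6].

LEMMA 5.1. *Let $(V_S)$ be real random variables indexed by the finite sets of blocks, with a joint law that is invariant under permutations preserving the kinds. For $G\subseteq I$ put*
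$$\mathcal G_G=\sigma(V_S:S\cap I\subseteq G),\qquad\mathcal F_0=\sigma(V_S:S\cap I\text{ is low}).$$
*Let $g_G$ be bounded and $\mathcal G_G$-measurable. Let $E_G$ denote the average over a random $G\subseteq I$ with $\mathrm{pr}[S\subseteq G]\le s$ for every $S\subseteq I$ that is not low, where $s>0$. Then $\psi=E_G\ln E[e^{g_G}\mid\mathcal F_0]$ satisfies*
$$E\exp\big((E_Gg_G-\psi)/s\big)\le1.$$

*Proof.* For nonempty $S\subseteq I$ let $\mathcal A_S=\bigvee_{G\subsetneq S}\mathcal G_G$ and $\mathcal B_S=\bigvee_{G\not\supseteq S}\mathcal G_G$. We first show that $\mathcal G_S$ and $\mathcal B_S$ are conditionally independent given $\mathcal A_S$.

Let $\xi$ be a bounded function of finitely many generators of $\mathcal G_S$. There is a bijection, preserving kinds, from the set of all blocks onto the complement of $I\setminus S$ that fixes $S$ and the blocks used by $\xi$. It carries the generators of $\mathcal B_S$ onto those of $\mathcal A_S$. Hence $E[\xi\mid\mathcal B_S]$ and $E[\xi\mid\mathcal A_S]$ have the same $L^2$ norm. Since $\mathcal A_S\subseteq\mathcal B_S$, they are equal. This proves the conditional independence.

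List the subsets of $I$ that are not low as $S_1,\dots,S_r$, in order of increasing size. Put $\mathcal F_t=\mathcal F_{t-1}\vee\mathcal G_{S_t}$ and $Z_{G,t}=E[e^{g_G}\mid\mathcal F_t]$. Let $\mathcal F_t^G$ be generated by those $\mathcal G_S$ with $S\subseteq G$ for which $S$ is low or belongs to $\{S_1,\dots,S_t\}$.

We claim that $Z_{G,t}$ is $\mathcal F_t^G$-measurable. This holds for $t=r$, and we descend in $t$. If $S_t\not\subseteq G$, then $\mathcal F_t^G=\mathcal F_{t-1}^G$, and so $Z_{G,t-1}=Z_{G,t}$. If $S_t\subseteq G$, then
$$\mathcal A_{S_t}\subseteq\mathcal F_{t-1}^G\subseteq\mathcal F_{t-1}\subseteq\mathcal B_{S_t}.$$
By the conditional independence, conditioning a function measurable for $\mathcal F^G_{t-1}\vee\mathcal G_{S_t}$ on $\mathcal F_{t-1}$ gives an $\mathcal F_{t-1}^G$-measurable result. This proves the claim.

In the product $\prod_GZ_{G,t}^{\mathrm{pr}[G]/s}$, step $t$ therefore changes only the factors with $G\supseteq S_t$. Their exponents sum to at most 1. By the conditional Hölder inequality the product is a supermartingale. It starts at $e^{\psi/s}$ and ends at $e^{E_Gg_G/s}$. Dividing by the initial value proves the lemma. ∎

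**5.2. A corrected hypercontractive inequality.** With a constant in place of $\psi_w$, eq. 5.1 below is the classical dual form of a strong data processing inequality [1]. Allowing a correction from a small class of functions improves its constant to $C^*$.

THEOREM 5.2. *Let $s\ge C^*$, $s>0$, and $\epsilon>0$. For any sequence of retrieval families there are a random variable $\omega$, independent of the patterns, and sets $\Psi(\omega)$ of functions $\{0,1\}^m\to[-\beta,\beta]$, with $\ln|\Psi(\omega)|=o(M)$ uniformly, such that the following holds for large $m$. For every $w$ one can choose $\psi_w^\omega\in\Psi(\omega)$ so that $\psi_w=E_\omega\psi_w^\omega$ satisfies*
$$E\exp\big((Kh_w-\psi_w)/s\big)\le1+\epsilon,\qquad E\psi_w\le\ln Ee^{h_w}+\epsilon.\tag{5.1}$$

*Proof.* We choose $\delta$ small, then $d$ as in Lemma 4.1, and then $N$ large. These choices depend only on $\epsilon,s,\beta,\lambda,\kappa$. The constants in $O(\delta)$ will not depend on $d$ or $N$.

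Let $\omega$ be as in the coupled model. Enumerate the blocks, and enumerate all polynomials with rational coefficients in finitely many variables. Let $\Psi(\omega)$ consist of the functions $[\phi(R_1,\dots,R_r)]$ of $u$ such that

- $r\le\ln m$, and $\phi$ is among the first $m$ polynomials;
- each $R_t$ belongs to a set $\mathcal R_S$ of Lemma 4.4, with $S$ among the first $\ln m$ blocks.

Then $\ln|\Psi(\omega)|=o(M)$.

Suppose that for infinitely many $m$ some member $h$ of the family admits no choice satisfying eq. 5.1. Take $Q$ and $P$ from Lemma 4.1 along a subsequence. Define
$$Y=Q\Big(\lambda_m\sum_{I_1}z_t,\ \lambda_m\sum_{I_2}z_t\Big).$$
By eq. 2.2, $Y=KP(u)$ in the coupled model.

*Step 1: representing the noise by a choice of blocks.* We work in the independent model. Let $G=G_1\cup G_2\cup G_3$, where the $G_t\subseteq I_t$ are independent uniform subsets of sizes $\lfloor\lambda N\rfloor$, $\lfloor\eta N\rfloor$, and $\lfloor\kappa N\rfloor$. For $N\ge\kappa/\lambda$ and every $S\subseteq I$ that is not low,
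$$\mathrm{pr}[S\subseteq G]\le\lambda^{|S'|}\eta^{|S''|}\le C^*\le s.\tag{5.2}$$
Put $\rho=((\lambda+\kappa)N/\lfloor\eta N\rfloor)^{1/2}$, so that $\eta\rho=\lambda+O(1/N)$. Let
$$L_G=\sum_{S\subseteq G}\rho^{|S''|}V_S,\qquad\tilde L_G=Q\Big(z_0+\sum_{G_1\cup G_3}z_t,\ \rho\sum_{G_2}z_t\Big).$$
Here $z_0$ is a further independent centered Bernoulli vector, with parameter $q-|G_1\cup G_3|p/N\le2p/N$.

At each unit, the first argument of $\tilde L_G$ can be coupled to $\tilde u_\nu-q$ with mean error $O(p^2)$. The second has variance $q+O(p^2)$. By Lemma 4.2, $\tilde L_G$ and $P$ have the same limit laws.

In the independent model, different monomials in the $z_{t,\nu}$ on distinct units are orthogonal. The difference $\tilde L_G-L_G$ consists of the monomials that use $z_0$ or use some block twice. For each $(A,B)$ they carry a fraction $O(1/N)$ of the second moment. Thus
$$\|\tilde L_G-L_G\|_2=O(N^{-1/2}).\tag{5.3}$$

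In the same way, $Y$ is within $O(N^{-1/2})+o(1)$ of $\sum_{S\subseteq I_1\cup I_2}\lambda^{|S|}V_S$ in $L^2$. Compare this sum with
$$E_GL_G=\sum_{S\subseteq I}\mathrm{pr}[S\subseteq G]\,\rho^{|S''|}V_S.$$
The $V_S$ are orthogonal, and $EV_S^2=O(N^{-|S|})$. If $S\cap I_3=\emptyset$, the two coefficients differ by $O(1/N)$. If $|S\cap I_3|=e\ge1$, the coefficient is $O(N^{-e})$, and there are $O(N^{|S|+e})$ such sets of a given size. Therefore
$$\|Y-E_GL_G\|_2=O(N^{-1/2})+o(1).\tag{5.4}$$
The constants in eqs. 5.3 and 5.4 depend only on $d,\beta,\lambda,\kappa$. We choose $N$ so that both terms $O(N^{-1/2})$ are at most $\delta$.

*Step 2: passing to the limit.* Along a further subsequence $Ee^h$ converges, $P$ converges in law, and the countable family $(Y,(V_S))$ converges in law. This is possible because all second moments are bounded. The limiting array has the symmetry required in Lemma 5.1. We apply that lemma with $g_G=[L_G]$, using eq. 5.2.

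By Lemma 4.1(i) and eq. 5.3, the limit satisfies
$$E|L_G-g_G|=O(\delta),\qquad Ee^{g_G}\le\lim Ee^h+O(\delta).$$
With eq. 5.4 this gives $E|[Y]-E_Gg_G|=O(\delta)$. The function $\psi$ of Lemma 5.1 is bounded by $\beta$. That lemma and Jensen's inequality now yield
$$E\exp\big(([Y]-\psi)/s\big)\le1+O(\delta),\qquad E\psi\le\lim\ln Ee^h+O(\delta).\tag{5.5}$$

Since $\psi$ is $\mathcal F_0$-measurable, it lies within $\delta$ in $L^1$ of some $[\phi(V_{S_1},\dots,V_{S_r})]$, where $\phi$ is a rational polynomial and each $S_t\cap I$ is low. Eq. 5.5 remains true for this function.

*Step 3: returning to the addresses.* Every finite linear combination of $Y$ and the $V_S$ is subordinate to $Q$. At each unit, the vectors of the first kind in the two models can be coupled with mean error $O(p^2)$. The covariances of the vectors of the second kind differ by $O(p^2)$. By Lemma 4.2, $(Y,V_{S_1},\dots,V_{S_r})$ has the same limit law in the coupled model.

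There we replace each $V_{S_t}$ by its approximation $R_t$ from Lemma 4.4. This does not change the limit law, and $\psi^\omega=[\phi(R_1,\dots,R_r)]$ belongs to $\Psi(\omega)$ for large $m$. Moreover $E|[Y]-Kh|\le C_0\delta$. So eq. 5.5 holds for large $m$ with $Kh$ and $\psi^\omega$ in place of $[Y]$ and $\psi$.

Averaging over $\omega$ with Jensen's inequality gives eq. 5.1 with $O(\delta)$ in place of $\epsilon$. For small $\delta$ this contradicts the choice of $h$. ∎

**5.3. Proof of Theorem 2.2(a).** Let $P_1$ be the joint law of the content $v^\mu$ and the output $\hat v$. Let $P_0$ be the product of the law of $v^\mu$ and the law of the output for a query that is independent of all stored patterns. It suffices to treat subsequences along which $P_0$, $P_1$, and $b$ converge.

Fix a real function $g(v,\hat v)$ and numbers $s,\epsilon$ as in Theorem 5.2. Append the output to the transcript, which adds $n$ bits of traffic. For each content $v$, the functions $h_{w,v}(\tilde u)=g(v,\hat v(w,\tilde u))$ then form a retrieval family. Let $\psi_{w,v}$ be the corresponding corrections, and put
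$$X_w=\frac1s\sum_{\mu=1}^M\big(Kh_{w,v^\mu}-\psi_{w,v^\mu}\big)(u^\mu).$$
For a fixed state $w$ the summands are independent, so $Ee^{X_w}\le(1+\epsilon)^M$. There are at most $2^{bM}$ states, and hence
$$E\max_wX_w\le M(b\ln2+\epsilon).\tag{5.6}$$

For fixed $v$ and $\omega$, apply Hoeffding's inequality to the variables $1[v^\mu=v]\,\psi(u^\mu)$, with a union bound over the $e^{o(M)}$ functions $\psi\in\Psi(\omega)$. Averaging over $\omega$ and summing over the finitely many $v$ gives
$$E\max_w\Big|\frac1M\sum_\mu\psi_{w,v^\mu}(u^\mu)-E_{u,v}\,\psi_{w,v}(u)\Big|\to0.\tag{5.7}$$

Both bounds apply in particular to the state produced by learning. Combining them with the second inequality of eq. 5.1 and Jensen's inequality, we obtain
$$E_{P_1}g\le\ln E_{P_0}e^g+s\,b\ln2+(s+1)\epsilon+o(1).$$
Let $m\to\infty$, then $\epsilon\to0$ and $s\downarrow C^*$, and take the supremum over $g$. By the variational formula for relative entropy, the limits satisfy $D(P_1\|P_0)\le C^*b$, in bits. Since $P_0$ is a product law, $D(P_1\|P_0)$ is at least the mutual information under $P_1$. By continuity on a fixed alphabet, that mutual information is $\lim T$. ∎

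## 6. Conclusions

For random sparse addresses, noisy queries, and contents of fixed size, eq. 2.3 bounds the information capacity of every associative memory in terms of its retrieval traffic. Away from the jumps of the formula, and for sparse contents, one-shot Hebbian learning with binary synapses approaches the bound. For $\gamma>0$ and fast retrieval the Willshaw rule suffices. The efficiency studied in [13, 15] is thus, in this setting, an optimality property that extends beyond neural networks.

Three limitations remain.

- The contents have fixed size. Some such restriction is needed, because a look-up table with short fingerprints of the addresses becomes efficient when the contents are much longer than $\log m$ bits. I have not determined the transition between these regimes.
- At the exponents $a=\gamma(i+j)+\tau j$, only the upper bound is proved.
- If the optimum requires $j\ge2$, the formula is exact for traffic, but for the number of probes it is only an upper bound on capacity.

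## Appendix A. Lemmas

The proofs use the following known results.

**A.1. Hypercontractivity** [19, chapter 10]. Let $f$ be a polynomial of degree at most $j$ in independent Bernoulli variables with parameter $q\le1/2$. Then $\|f\|_r\le(r/q)^{j/2}\|f\|_2$ for $r\ge2$.

**A.2. Global hypercontractivity** [12, Lemma 3.6 of the arXiv version]. Let $f=\sum_{|Z|\le d}a_Z(u-p)_Z$, where the $u_\nu$ are independent Bernoulli variables with parameter $p\le1/2$. If $\sum_{Z\supseteq A}a_Z^2(p(1-p))^{|Z\setminus A|}\le\delta$ for all $A$, then $Ef^4\le5^{3d}\delta\,Ef^2$.

**A.3. Gaussian width** [24, chapters 5 and 7]. Width is additive under Minkowski sums and is unchanged by reflection or by taking convex hulls. By Gaussian concentration, a union of $r$ sets, each of width at most $W$ and contained in the centered ball of radius $\varrho$, has width at most $W+O(\varrho\sqrt{\ln r})$. By Sudakov's inequality, a set of width $W$ has a $\theta$-net of size $\exp(O(W^2/\theta^2))$.

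**A.4. Compressed bit vectors** [22]. A binary vector of length $n'$ with $r$ ones can be stored in $\mathrm{ld}\binom{n'}r+o(n')$ bits so that any entry can be read with $O(1)$ probes into cells of $O(\log n')$ bits.
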